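# Spurious words in memory-dependent abstractions of hyperbolic toral automorphisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory-$\ell$ Markov abstraction reproduces the output words of length $\ell+1$ of a dynamical system, but may emit longer words that the system cannot produce. We determine how soon this happens for diagonalisable hyperbolic toral automorphisms. We assume a uniform initial state, exact transition probabilities, and a fine semialgebraic partition that is transversal to the slowest directions at one boundary point. The first spurious word appears after a time of order $e^{\ell/\tau}$, where $\tau$ is the sum of the longest expansion time and the longest contraction time. For large $\ell$, the distance between the models of memory $\ell$ and $\ell+k$ gives the true error up to a constant factor, where $k$ depends only on the system. In dimension two, $k=1$ suffices unless all cell boundaries are straight with slopes in the field of the eigenvalues. This exception is real: for a cat map on a square grid, comparing consecutive models stops the refinement at no more than about half of the required memory.

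## 1 Introduction

Formal verification of a continuous system is often carried out on a finite abstraction [2]. When only outputs are available, one can take the last $\ell$ outputs as the abstract state [3, 4]. Banse, Romao, Abate and Jungers [1] equip these states with transition probabilities, and so approximate a system $\Sigma$ by Markov models $\Sigma_\ell$. They measure the error by the probability $d_h(\Sigma_\ell,\Sigma)$ that the model emits a *spurious* word within a horizon $h$. Since this number is usually inaccessible, their experiments use $d_h(\Sigma_\ell,\Sigma_{\ell+1})$ as a heuristic substitute.

We ask how long a model of given memory remains free of spurious words, and whether the substitute detects the right time.

To see where spurious words come from, consider a hyperbolic map of the two-dimensional torus. A word of length $\ell$ confines the state, at the middle of the observation window, to a small box. An earlier letter narrows the box in the stable direction, and a later letter narrows it in the unstable direction. Given the word, the Markov model draws these two letters independently. If a cell boundary crosses the box obliquely, each letter may be compatible with the word, while together they select a corner on the wrong side of the boundary.

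In this paper, we show that this mechanism determines the error up to a constant factor. Our systems are diagonalisable hyperbolic toral automorphisms with a uniform initial state and a fine semialgebraic partition having an oblique boundary point (Assumptions 1–3). As in [1], sampling errors are neglected.

- For large $\ell$ and $h-\ell$ above a constant, the error is of order $\min\{1,(h-\ell)e^{-\ell/\tau}\}$, with $\tau$ explicit. The total variation distance has the same order, and so does $d_h(\Sigma_\ell,\Sigma_{\ell+k})$ for a fixed $k$ (Theorem 1).
- In dimension two, one can take $k=1$ if some boundary arc is curved or has a slope outside an explicit countable set (Theorem 2). This justifies the substitute of [1] for such partitions.
- For a cat map on a square grid, the substitute underestimates the rate of spurious words by an exponential factor at every large odd $\ell$ (Theorem 3).

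Several earlier works are related to ours. For stochastic systems in which all words of length $\ell$ have positive probability, [5] bounds from above the error of a memory-dependent abstraction on the state distribution at a given time. Lower bounds on the size of abstractions, for a mean-square distortion, are proved in [6]. Upper bounds for Markov approximations of chaotic maps are classical [8], as is the local product structure that we use [7]. The harmonic combination of Lyapunov exponents behind $\tau$ appears in a heuristic count of forbidden words by D'Alessandro and Politi [9].

For the linear code of the cat map [10], Gutkin et al. [11] show that a word locates the middle state with exponential precision, and describe words by polygons in end-point coordinates. We borrow those coordinates in Section 4. A scarcity of new forbidden words at prime lengths has also been observed numerically for that code. To our knowledge, the matching lower bound and the results on comparing successive models are new.

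Section 2 fixes the setting. Section 3 contains the main results and their proofs, Section 4 treats two examples, and Section 5 concludes.

## 2 Definitions and methodology

### 2.1 Definitions

Let $\mu$ be the Lebesgue measure on $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, and let $\mathcal A$ be a finite alphabet. We study the system
$$
\Sigma:\qquad x_{t+1}=F(x_t)=Ax_t \bmod \mathbb Z^n,\qquad y_t=H(x_t)\in\mathcal A,\qquad x_0\sim\mu .
$$
We use the maximum norm on $\mathbb R^n$, with the induced operator norm and distance on $\mathbb T^n$. The closed $\varepsilon$-neighbourhood of a set $S$ is $\mathcal N_\varepsilon(S)$.

**Assumption 1 (Hyperbolicity).** The matrix $A\in GL_n(\mathbb Z)$ is diagonalisable over $\mathbb C$ and has no eigenvalue of modulus one.

Write $v=v^u+v^s$ according to the splitting $\mathbb R^n=E^u\oplus E^s$ into unstable and stable subspaces, and put $\Lambda=|\det A|_{E^u}|$. Among the moduli of the eigenvalues, let $e^{\chi_u}$ be the smallest above one and $e^{-\chi_s}$ the largest below one. Let $W^u\subset E^u$ and $W^s\subset E^s$ be the real invariant subspaces associated with these two moduli. We set
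$$
\tau=\frac1{\chi_u}+\frac1{\chi_s}.
$$

**Assumption 2 (Fine partition).** Each cell $H^{-1}(a)$ is the projection of a semialgebraic set $D_a\subset\mathbb R^n$, any two points of which are at distance less than $1/(1+\|A\|)$.

We denote by $\tilde x$ the lift of $x$ in $D_{H(x)}$, and by $\Gamma$ the projection of $\bigcup_a\partial D_a$. The map $H$ is locally constant outside $\Gamma$.

**Definition 1.** A point of $\Gamma$ is *regular* if, near it, $\Gamma$ is an analytic hypersurface and $H$ takes different values on its two sides. It is *oblique* if, in addition, the tangent hyperplane contains neither $W^u$ nor $W^s$.

**Assumption 3 (Obliqueness).** The set $\Gamma$ has an oblique point.

Some such condition is needed, since a Markov partition gives an exact finite-memory model. All three assumptions hold if $A$ is hyperbolic with irreducible characteristic polynomial and the cells form a grid of half-open cubes of side $1/N$, with $N\ge1+\|A\|$. Indeed, a rational hyperplane then contains no non-zero invariant subspace.

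### 2.2 Memory-based Markov chains

Let $\omega(x)=(H(F^tx))_{t\in\mathbb Z}$, and let $\mathbb P$ be its law for $x\sim\mu$. For a set of times $J$, we write $y_J$ and $\omega_J(x)$ for restrictions. A finite word is *spurious* if it has $\mathbb P$-probability zero.

**Definition 2 ([1]).** The memory-$\ell$ model $\Sigma_\ell$ is the stationary Markov chain on non-spurious words $w$ of length $\ell$ that appends the letter $a$ with probability $\mathbb P(wa)/\mathbb P(w)$ and deletes the oldest letter. We denote the law of its output by $\mathbb Q_\ell$.

Thus, when all the factors are positive,
$$
\mathbb Q_\ell(y_0\dots y_h)=\prod_{t=0}^{h-\ell}\mathbb P(y_t\dots y_{t+\ell})\Big/\prod_{t=1}^{h-\ell}\mathbb P(y_t\dots y_{t+\ell-1}), \tag{1}
$$
and otherwise the probability is zero. The chain is irreducible because $\mu$ is ergodic.

### 2.3 Comparison of abstractions

**Definition 3 ([1]).** For two systems, $d_h$ is the probability that the first emits a word $y_0\dots y_h$ of probability zero for the second, plus the same quantity with the roles exchanged.

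The sets of possible words decrease with $\ell$ and contain that of $\Sigma$. For $h\ge\ell+k$, we therefore have
$$
\begin{aligned}
d_h(\Sigma_\ell,\Sigma)&=\mathbb Q_\ell(y_0\dots y_h\text{ is spurious}),\\
d_h(\Sigma_\ell,\Sigma_{\ell+k})&=\mathbb Q_\ell(y_0\dots y_h\text{ has a spurious subword of length }\ell+k+1).
\end{aligned}\tag{2}
$$
We also write $\mathrm{TV}_h(\Sigma_\ell,\Sigma)=\max_{S\subset\mathcal A^{h+1}}|\mathbb Q_\ell(S)-\mathbb P(S)|$.

## 3 Technical results

Assumptions 1–3 hold throughout this section. Positive constants $c,C$ depend only on $A$ and $H$ and may change from line to line. The symbol $\asymp$ denotes equality up to such constants. Let $\alpha_j\asymp e^{-\chi_uj}$ and $\beta_j\asymp e^{-\chi_sj}$ be the norms of $v\mapsto A^{-j}v^u$ and $v\mapsto A^jv^s$.

We start with an elementary form of observability.

**Proposition 1.** *Suppose that $\omega_J(x)=\omega_J(x')$, where $J=[t_1,t_2]\ni0$. Then $v=\tilde x'-\tilde x$ satisfies $A^tv=\widetilde{F^tx'}-\widetilde{F^tx}$ for $t\in J$, and*
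$$
\|A^tv^u\|\le\alpha_{t_2-t}\quad(t\le t_2),\qquad \|A^tv^s\|\le\beta_{t-t_1}\quad(t\ge t_1).
$$
*Every word of length $m$ has $\mathbb P$-probability at most $C\Lambda^{-m}$.*

*Proof.* Let $v_t$ be the difference of the lifts at time $t$. The vector $v_{t+1}-Av_t$ is integral and has norm less than one, so it vanishes. The bounds follow from $\|v_{t_1}\|,\|v_{t_2}\|<1$. They confine $v$ to a set of volume at most $C\Lambda^{-(t_2-t_1)}$. ∎

Our main result is the following.

**Theorem 1.** *Under Assumptions 1–3, there are integers $k\ge1$ and $\ell_0$ such that, for all $\ell\ge\ell_0$ and $h\ge\ell+k$,*
$$
c\min\{1,(h-\ell)e^{-\ell/\tau}\}\le d_h(\Sigma_\ell,\Sigma_{\ell+k})\le d_h(\Sigma_\ell,\Sigma)\le \mathrm{TV}_h(\Sigma_\ell,\Sigma)\le C(h-\ell)e^{-\ell/\tau}.
$$
*The three distances tend to one if $\ell\to\infty$ and $he^{-\ell/\tau}\to\infty$.*

**Theorem 2.** *Suppose moreover that $n=2$, and let $\mathbb K$ be the quadratic field generated by the eigenvalues of $A$. Suppose that, near some regular point, $\Gamma$ is not a straight segment with slope in $\mathbb K\cup\{\infty\}$. Then Theorem 1 holds with $k=1$.*

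**Corollary 1.** *Fix $\varepsilon\in(0,1)$. Under Assumptions 1–3, the least $\ell$ with $d_h(\Sigma_\ell,\Sigma)\le\varepsilon$ equals $\tau\log h+O(1)$ as $h\to\infty$.*

*Proof.* Theorem 1 gives the claim once bounded values of $\ell$ are excluded. A fixed model can emit the spurious words that Theorem 1 provides for larger memories. By irreducibility, its error tends to one as $h\to\infty$. ∎

In the rest of the section, $\ell$ is large and $\mathbb Q=\mathbb Q_\ell$. We put
$$
r=e^{-\ell/\tau},\qquad q=\lfloor \ell/(\tau\chi_u)\rfloor,\qquad p=\ell-1-q,\qquad I=[-p,q],\qquad\theta=e^{-\min(\chi_u,\chi_s)}.
$$
The window $I$ has $\ell$ elements and is placed so that $\alpha_q\asymp\beta_p\asymp r$. The boundaries $\partial D_a$ are bounded subsets of algebraic hypersurfaces, so the tube estimate of [12] gives
$$
\mu(\mathcal N_\varepsilon(\Gamma))\le C\varepsilon. \tag{3}
$$

### 3.1 Comparing the model with the system

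Choose $\delta_t=Cr\theta^{|t|}$ so that $\delta_t\ge\alpha_{q-t}$ for $t\le0$ and $\delta_t\ge\beta_{p+t}$ for $t\ge0$. Under the law $\Pr_j$, let $x,x'\sim\mu$ have the same outputs on $j+I$ and be conditionally independent given these outputs. For an event $V$, define
$$
\mathrm{err}_j(V)=\Pr\nolimits_j\big(\omega(x)\in V,\text{ and for some }t,\ F^tx\text{ or }F^tx'\text{ lies in }\mathcal N_{\delta_{t-j}}(\Gamma)\big).
$$
By (3) and a union bound, $\mathrm{err}_j(V)\le Cr$.

**Lemma 1.** *Let $i\le i'$. Let $V$ depend on the coordinates in $i+I$, and let $f$, with values in $[0,1]$, depend on those in $[i-p,i'+q]$. Then*
$$
\big|\mathbb E_{\mathbb Q}[1_Vf]-\mathbb E_{\mathbb P}[1_Vf]\big|\le\sum_{j=i}^{i'-1}\mathrm{err}_j(V).
$$

*Proof.* Consider first $\Pr_0$. Write $x'=x+v$ with $\|v\|\le Cr$. Let $\omega(x)\star\omega(x')$ be the sequence that follows $\omega(x)$ up to time $q$ and $\omega(x')$ from time $-p$ on. Set
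$$
(z,z')=\Phi(x,x')=(x+v^u,\ x+v^s).
$$
In the coordinates $(x,v)$, this is the map $(x,v)\mapsto(x+v^u,v^s-v^u)$, a volume-preserving involution.

Let $G$ be the set of pairs with equal outputs on $I$ such that $\omega(z)=\omega(x)\star\omega(x')$ and $\omega(z')=\omega(x')\star\omega(x)$. Then $\Phi(G)=G$. On $G$, the map $\Phi$ preserves the word $w=\omega_I(x)$, and hence the density $1/\mathbb P(w)$ of $\Pr_0$. Consequently, $\omega(x)$ and $\omega(x)\star\omega(x')$ have the same distribution on $G$.

For $t\le0$, Proposition 1 shows that $F^tz$ and $F^tz'$ are within $\delta_t$ of $F^tx$ and $F^tx'$, respectively. For $t\ge0$, they are within $\delta_t$ of $F^tx'$ and $F^tx$. So a pair belongs to $G$ unless $F^tx$ or $F^tx'$ lies in $\mathcal N_{\delta_t}(\Gamma)$ for some $t$. The same holds for $\Pr_j$ after a shift.

Now let $\mathbb P_j$ be the law that follows $\mathbb P$ on $[i-p,j+q]$ and the transitions of $\Sigma_\ell$ afterwards. On the coordinates under consideration, $\mathbb P_i=\mathbb Q$ and $\mathbb P_{i'}=\mathbb P$. Up to time $j+q+1$, the measures $\mathbb P_j$ and $\mathbb P_{j+1}$ are the laws of the glued sequence and of $\omega(x)$ under $\Pr_j$. After that time they use the same transitions. The glued sequence is in $V$ exactly when $\omega(x)$ is. Hence the two expectations of $1_Vf$ differ by at most $\mathrm{err}_j(V)$, and we sum over $j$. ∎

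**Lemma 2.** *For $t\ge\ell^2$,*
$$
\sum_{w,w'}\big|\mathbb P(y_I=w,\ y_{t+I}=w')-\mathbb P(w)\mathbb P(w')\big|\le r^2 .
$$

*Proof.* For Lipschitz functions, the covariance of $f$ and $f'\circ F^t$ is at most $Ce^{-ct}\|f\|_{\rm Lip}\|f'\|_{\rm Lip}$ in absolute value [7]. By (3), the indicator of $\{\omega_I=w\}$ is within $e^{C\ell}\varepsilon$ in $L^1$ of a $[0,1]$-valued function of Lipschitz norm $C/\varepsilon$. The sum is therefore at most $e^{C\ell}(\varepsilon+e^{-ct}\varepsilon^{-2})$. Take $\varepsilon=e^{-ct/3}$. ∎

### 3.2 Returns to the boundary

Fix an oblique point and vectors $w^u\in W^u$, $w^s\in W^s$ transversal to $\Gamma$ there. Let $\Gamma_0\subset\Gamma$ be a small closed disc around this point on which they remain transversal, and let $\sigma$ be its normalised area measure.

In the situation of Theorem 2, we choose $\Gamma_0$ to be a curved analytic arc or a segment with slope outside $\mathbb K\cup\{\infty\}$. This is compatible with obliqueness, since the eigendirections have slopes in $\mathbb K$.

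Define
$$
Z_T=\{\zeta\in\Gamma_0:\ \operatorname{dist}(F^t\zeta,\Gamma)>\theta^{|t|}\text{ for all }|t|>T\}.
$$

**Lemma 3.** *For all $v\in\mathbb R^n$, $t\in\mathbb Z$ and $\varepsilon>0$,*
$$
\sigma\{\zeta:\ F^t(\zeta+v)\in\mathcal N_\varepsilon(\Gamma)\}\le C(\varepsilon+\theta^{|t|}). \tag{4}
$$
*In particular, $\sigma(Z_T)\ge1-C\theta^T$. Moreover, fix $T$ and $B>0$, and put $R=re^{B\sqrt\ell}$. For large $\ell$ and all $|t|>T$,*
$$
\mu\big(\mathcal N_R(Z_T)\cap F^{-t}\mathcal N_R(\Gamma)\big)\le r^{1+c}. \tag{5}
$$

*Proof.* For $t\ge0$, thicken the set of points $\zeta+v$ in (4) by a segment of small fixed length in the direction $w^s$. The resulting set has volume at least $c$ times the left side of (4), and $F^t$ maps it into $\mathcal N_{\varepsilon+C\theta^t}(\Gamma)$. Now apply (3). For $t<0$, use $w^u$.

If the set in (5) is non-empty, then $\theta^{|t|}<R(1+e^{C|t|})$, which forces $|t|\ge c\ell$. Estimate (4) also holds on a slightly larger disc, whose translates by $sw^u$, $|s|\le CR$, cover $\mathcal N_R(\Gamma_0)$. Integrating in $s$ gives the bound $CR(R+\theta^{c\ell})$, which implies (5). ∎

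### 3.3 The probability of short spurious words

Let $E(K,T)$ be the set of spurious words $y$, indexed by $[-p-K,q+K]$, such that $y_I=\omega_I(x)$ for some $x\in\mathcal N_{Tr}(Z_T)$. This set increases with $T$.

**Proposition 2.** *There are $K\ge1$ and $T$ such that $\mathbb Q(E(K,T))\ge cr$ for all large $\ell$. In the situation of Theorem 2, one can take $K=1$.*

*Proof.* We magnify a neighbourhood of $\Gamma_0$ by the factor $1/r$ and find the corners described in the introduction.

*Step 1: unstable and stable cells.* If the orbit of $g$ avoids $\Gamma$, let
$$
O_J(g)=\{v\in\mathbb R^n:\ \widetilde{F^tg}+A^tv\in\operatorname{int}D_{\omega_t(g)}\text{ for all }t\in J\}.
$$
For a finite interval $J\ni0$, this is an open semialgebraic subset of the open unit ball. For $v$ in this set, $g+v$ has the outputs of $g$ on $J$. For $j\ge0$, put
$$
U_j(g)=E^u\cap O_{(-\infty,j]}(g),\qquad S_j(g)=E^s\cap O_{[-j,\infty)}(g).
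$$

By (3) and the Borel–Cantelli lemma, almost every $g$ satisfies $\operatorname{dist}(F^{-t}g,\Gamma)>\alpha_t$ and $\operatorname{dist}(F^tg,\Gamma)>\beta_t$ for all large $t$. The constraints at these times are redundant in $U_j(g)$ and $S_j(g)$. These two sets are therefore open semialgebraic neighbourhoods of zero in $E^u$ and $E^s$. Furthermore, for almost every $g$ and all large $T$,
$$
\overline{U_j(g)}=E^u\cap\overline{O_{[-T,j]}(g)},\qquad \overline{S_j(g)}=E^s\cap\overline{O_{[-j,T]}(g)}. \tag{6}
$$
Indeed, for fixed $J$ there are finitely many sets $\tilde g+O_J(g)$. Hardt's theorem [13, Theorem 9.3.2] says that a linear projection is topologically trivial, compatibly with such sets, over each part of a finite semialgebraic partition of its range. Thus closure commutes with intersection with almost every fibre.

*Step 2: choice of $K$.* Near $\Gamma_0$, define a height function by $\varphi(\zeta+tw^u)=t$ for $\zeta\in\Gamma$. By obliqueness and diagonalisability, the linear forms
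$$
r^{-1}d\varphi(\zeta)A^{-q}|_{E^u}\qquad\text{and}\qquad r^{-1}d\varphi(\zeta)A^{p}|_{E^s} \tag{7}
$$
have norms in a fixed interval $[c_1,C_1]$, with $c_1>0$, for all $\zeta\in\Gamma_0$ and all large $\ell$.

Choose $\varepsilon_0>0$ so that each of $U_0(g)$ and $S_0(g)$ contains the ball of radius $\varepsilon_0$ about zero with $\mu$-probability at least $3/4$. Choose $K$ with $C_1(\alpha_K+\beta_K)<c_1\varepsilon_0/2$. In the situation of Theorem 2, take $K=1$ instead.

Suppose that the conclusion fails. By monotonicity in $T$, there is then a sequence $\ell\to\infty$ along which $\mathbb Q(E(K,T))/r\to0$ for every $T$. We work along this sequence.

*Step 3: a limit distribution.* Let $\zeta_\ell\sim\sigma$, and let $\rho_\ell$ be independent of it and uniform on $[0,2C_1]$. Put
$$
z_\ell=\zeta_\ell+\rho_\ell rw^u,\qquad g_\ell=F^qz_\ell,\qquad g'_\ell=F^{-p}z_\ell .
$$
Pass to a subsequence on which $r^{-1}A^{-q}|_{E^u}$ and $r^{-1}A^p|_{E^s}$ converge, and $(\zeta_\ell,\rho_\ell,g_\ell,g'_\ell)$ converges in law to some $(\zeta,\rho,g,g')$. By Skorokhod's representation theorem, we may take the last convergence to be almost sure. Let $\eta^u,\eta^s$ be the limits of the forms (7). They are functions of $\zeta$.

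We claim that each of $g,g'$ has law $\mu$ and is independent of $(\zeta,\rho)$, and that all four variables are independent in the situation of Theorem 2.

For integer row vectors $(m,m')\ne0$, we have $mg_\ell+m'g'_\ell=\kappa_\ell z_\ell \bmod 1$, where $\kappa_\ell=mA^q+m'A^{-p}$. A non-zero integer form vanishes on neither $E^u$ nor $E^s$, since its forward or backward iterates would otherwise tend to zero. Hence $\|\kappa_\ell\|\to\infty$. Suppose that each limit direction of $\kappa_\ell$ is normal to $\Gamma_0$ only on a $\sigma$-null set. Integration by parts away from this closed set, along subsequences, gives
$$
\mathbb E\big[\psi(\zeta_\ell,\rho_\ell)e^{2\pi\mathrm i\kappa_\ell z_\ell}\big]\to0
$$
for every smooth $\psi$.

If $m=0$ or $m'=0$, the limit directions vanish on $E^u$ or on $E^s$, so they are nowhere normal to $\Gamma_0$. This proves the first part of the claim. If $n=2$, then $q-p$ is bounded, so all limit directions are defined over $\mathbb K$. For the arc chosen for Theorem 2, each of them is normal at finitely many points at most. This proves the second part.

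*Step 4: an event of positive probability.* Let
$$
a_j=\sup_{U_j(g)}(-\eta^u),\qquad b_j=\sup_{S_j(g')}(-\eta^s).
$$
These numbers lie in $[0,C_1]$. We show that
$$
\Omega=\{a_K+b_K<\rho<\min(a_0+b_K,\ a_K+b_0)\}
$$
has positive probability.

In the general case, $a_K+b_K\le C_1(\alpha_K+\beta_K)<c_1\varepsilon_0/2$. Conditionally on $c_1\varepsilon_0/2<\rho<c_1\varepsilon_0$, both $a_0$ and $b_0$ are at least $c_1\varepsilon_0$ with probability at least $1/2$. This suffices.

In the situation of Theorem 2, by independence it is enough to show that, given $\zeta$, each of $a_1<a_0$ and $b_1<b_0$ has positive probability. Since $U_1(g)=A^{-1}U_0(Fg)$, the mean length of $U_1$ is smaller than that of $U_0$. So, with positive probability, the step function $u\mapsto H(F(g+u))$ takes at least two values on subintervals of $U_0(g)$. Only one value occurs next to the end of $U_0(g)$ where $\eta^u$ is smallest. For almost every $u$ with another value, $a_1<a_0$ holds at the point $g+u$. By Fubini's theorem, this inequality holds on a set of positive measure. The stable case is symmetric.

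*Step 5: construction of a spurious word.* For $u\in E^u$ and $s\in E^s$, write $z_\ell(u,s)=z_\ell+A^{-q}u+A^ps$. Uniformly for bounded $(u,s)$,
$$
F^qz_\ell(u,s)\to g+u,\qquad F^{-p}z_\ell(u,s)\to g'+s,\qquad \frac{\varphi(z_\ell(u,s))}r\to\rho+\eta^u(u)+\eta^s(s). \tag{8}
$$
Call $\ell$ *safe* if $\zeta_\ell\in Z_T$ and
$$
\operatorname{dist}(F^tz_\ell,\Gamma)>\alpha_{q-t}+\beta_{p+t}\qquad\text{whenever }-p+T<t<q-T\text{ and }|t|>T.
$$
By Lemma 3, this fails with probability at most $C\theta^T$. Fix $T$ so large that:

- each $\ell$ is unsafe with probability at most $\Pr(\Omega)/4$;
- (6), with $j=K$, holds for both $g$ and $g'$ outside an event of probability $\Pr(\Omega)/4$;
- $\|z_\ell(u,s)-\zeta_\ell\|\le Tr$ whenever $\|u\|,\|s\|<1$.

Almost surely, the set $\bigcup_{|t|\le T}F^{-t}\Gamma$ coincides with $\Gamma$ near $\zeta$. Indeed, its part outside $\Gamma$ is locally semialgebraic of dimension at most $n-1$, so the frontier of that part has dimension at most $n-2$ [13]. The outputs on $[-T,T]$ are thus constant on each side of $\Gamma$ near $\zeta$. Define a word $y$ on $[-p-K,q+K]$ by using the outputs of the side $\varphi<0$ for $|t|\le T$, and those of $z_\ell$ at the other times.

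Suppose that $\Omega$ and (6) hold. Choose $u_0\in U_0(g)$, $u_1\in U_K(g)$, $s_0\in S_0(g')$ and $s_1\in S_K(g')$ with
$$
\rho+\eta^u(u_0)+\eta^s(s_1)<0,\qquad \rho+\eta^u(u_1)+\eta^s(s_0)<0 .
$$
For all large safe $\ell$ and all $(u,s)$ in a fixed small ball around $(u_0,s_1)$, the point $z_\ell(u,s)$ has outputs $y$ on $[-p-K,q]$. This follows from (8) for $t\ge q-T$, for $t\le-p+T$ and for $|t|\le T$. At the remaining times it follows from safety. Likewise, a ball around $(u_1,s_0)$ gives the outputs $y$ on $[-p,q+K]$. Hence, for some random $\varepsilon>0$ that does not depend on $\ell$,
$$
\mathbb P(y_{[-p-K,q]})\ge\varepsilon\Lambda^{-\ell},\qquad \mathbb P(y_{[-p,q+K]})\ge\varepsilon\Lambda^{-\ell}. \tag{9}
$$

The whole word $y$ is spurious for all large safe $\ell$. Otherwise, for infinitely many such $\ell$, it is the output of a point whose orbit avoids $\Gamma$. By Proposition 1, this point is $z_\ell(u,s)$ for a unique bounded pair $(u,s)$. Comparing its lifts with those of $z_\ell(u_1,s_0)$ gives $u+o(1)\in O_{[-T,K]}(g)$. Comparing them with those of $z_\ell(u_0,s_1)$ gives $s+o(1)\in O_{[-K,T]}(g')$.

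By (6), all limit points of $(u,s)$ lie in $\overline{U_K(g)}\times\overline{S_K(g')}$. Then (8) yields
$$
\liminf\ \varphi(z_\ell(u,s))/r\ \ge\ \rho-a_K-b_K>0 .
$$
So the point lies on the side $\varphi>0$, where the output is not $y_0$. This is a contradiction. Thus $y$ is spurious, and $y\in E(K,T)$.

*Step 6: counting.* Call $z$ an $\varepsilon$-*witness* of a word $y\in E(K,T)$ if (9) holds and $\omega_I(z+A^{-q}u+A^ps)=y_I$ for some $u\in E^u$, $s\in E^s$ of norm less than one. By Step 5, there is a deterministic $\varepsilon>0$ such that, for all large $\ell$, the point $z_\ell$ is an $\varepsilon$-witness of some word with probability at least $\Pr(\Omega)/4$.

The density of $z_\ell$ is at most $C/r$. By Proposition 1, the witnesses of one word occupy a volume at most $C\Lambda^{-\ell}$. So at least $c\Pr(\Omega)\,r\Lambda^\ell$ words of $E(K,T)$ satisfy (9).

For each of these words, (1) has $2K$ factors in the numerator and $2K-1$ in the denominator. Every subword of length $\ell+1$ lies in one of the two words in (9). Hence $\mathbb Q(y)\ge c\,\varepsilon^{2K}\Lambda^{-\ell}$. Thus $\mathbb Q(E(K,T))/r$ stays away from zero along our subsequence, contrary to Step 2. ∎

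### 3.4 Proof of Theorems 1 and 2

The upper bound is Lemma 1 with $V$ the sure event, and the two middle inequalities follow from (2).

Take $K,T$ from Proposition 2 and put $k=2K-1$. Let $E_t$ be the event $E(K,T)$ shifted by $t$, and let $\gamma=\mathbb Q(E_0)\ge cr$. To add up these probabilities, we must control how the events $E_t$ cluster.

*Short-range estimate.* Let $i>T$ be a constant to be chosen. Let $V$ be the event that $y_{[i-p,q]}$ is the output of some point of $\mathcal N_{Tr}(Z_T)$. It contains $E_0$ and depends only on the coordinates in $i+I$. By Proposition 1, $\omega(x)\in V$ implies $x\in\mathcal N_{C_ir}(Z_T)$, where $C_i$ may depend on $i$. Enlarging $C_i$, we get $\mathbb P(V)\le C_ir$.

Put $i_1=i+\ell^2$. We claim that
$$
\sum_{j=i}^{i_1+2K}\mathrm{err}_j(V)\le C\theta^ir+o(r), \tag{10}
$$
where $C$ does not depend on $i$. Apply a union bound over the time $t$ in the definition of $\mathrm{err}_j$, and separate three cases.

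1. The terms with $|t|\le T$ contribute at most $\sum_{j\ge i}\sum_{|t|\le T}C\delta_{t-j}\le C\theta^ir$.
2. The terms with $|t-j|>\sqrt\ell$ contribute at most $C\ell^2\theta^{\sqrt\ell}r=o(r)$.
3. There are at most $C\ell^3$ other terms. For these, Proposition 1 gives $\operatorname{dist}(F^tx,F^tx')\le re^{C\sqrt\ell}$. So $x$ lies in the set in (5), for a suitable $B$. They contribute at most $C\ell^3r^{1+c}=o(r)$.

This proves (10). Fix $i$ so that the sum is at most $\gamma/8$ for large $\ell$. Since $\mathbb P(E_t)=0$, Lemma 1 gives
$$
\mathbb Q\Big(V\cap\bigcup_{i+K\le t\le i_1+K}E_t\Big)\le\gamma/8. \tag{11}
$$

*Long-range estimate.* Let $M=\lfloor1/(8C_ir)\rfloor$. Let $f(y_{i_1+I})$ be the conditional $\mathbb Q$-probability of $\bigcup_{i_1+K<t\le M}E_t$ given $y_{i_1+I}$. Its mean is the same under $\mathbb P$ and $\mathbb Q$, and is at most $M\gamma$. The Markov property and Lemmas 1 and 2 give
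$$
\mathbb Q\Big(V\cap\bigcup_{i_1+K<t\le M}E_t\Big)=\mathbb E_{\mathbb Q}[1_Vf]\le\frac\gamma8+\mathbb P(V)M\gamma+r^2\le\frac{3\gamma}8. \tag{12}
$$

*The lower bound.* By (11) and (12), the event
$$
E'_t=E_t\setminus\bigcup_{i+K\le j\le M}E_{t+j}
$$
has probability at least $\gamma/2$. Among $M$ consecutive events $E'_t$, at most $i+K$ can occur together. Therefore
$$
\mathbb Q(E_1\cup\dots\cup E_m)\ge\frac{\gamma\min(m,M)}{2(i+K)}. \tag{13}
$$
A word $y_0\dots y_h$ has $m=h-\ell-k+1\ge(h-\ell)/k$ subwords of length $\ell+2K=\ell+k+1$. The lower bound follows from (2) and (13).

*Convergence to one.* By Lemmas 1 and 2, the $\mathbb Q$-law of $(y_I,y_{\ell^2+I})$ is within $C\ell^2r=o(1)$ of the product of its marginals in total variation. By the Markov property, any event before the first window and any event after the second are then independent up to $o(1)$.

Fix an integer $j$. If $hr\to\infty$, the horizon eventually contains $j$ blocks of length $M+\ell+2K$, separated by gaps of length $2\ell^2$. By (13), each block contains a spurious word of length $\ell+2K$ with probability at least $c$. The probability that none does is at most $(1-c)^j+o(1)$. Since $j$ is arbitrary, the proof is complete. ∎

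## 4 Examples

We first show that the exception in Theorem 2 cannot be dropped.

**Example 1 (Cat map on a grid).** Let
$$
A=\begin{pmatrix}0&1\\-1&3\end{pmatrix},\qquad \lambda=\frac{3+\sqrt5}2 .
$$
This is Arnold's cat map in the coordinates of [10]. Let $H(x_1,x_2)=(\lfloor Nx_1\rfloor,\lfloor Nx_2\rfloor)\bmod N$, with $N\ge5$. Assumptions 1–3 hold, and $e^{-\ell/\tau}=\lambda^{-\ell/2}$.

**Theorem 3.** *In Example 1, let $\ell$ be odd, let $L=\ell+2$, and let $L'$ be the largest proper divisor of $L$. For all $h>\ell$,*
$$
d_h(\Sigma_\ell,\Sigma_{\ell+1})\le33\,(h-\ell)\,\lambda^{L'-L}\le33\,(h-\ell)\,\lambda^{-2\ell/3}.
$$
*In particular, if $h=\lfloor\lambda^{3\ell/5}\rfloor$ and $\ell\to\infty$ through odd values, then $d_h(\Sigma_\ell,\Sigma_{\ell+1})\to0$ while $d_h(\Sigma_\ell,\Sigma)\to1$.*

*Proof.* Consider the plane of real sequences satisfying $Y_{t+1}=3Y_t-Y_{t-1}$. The point $(Y_0,Y_1)/N$ has output $(\lfloor Y_t\rfloor,\lfloor Y_{t+1}\rfloor)\bmod N$ at time $t$. The numbers $\Delta_t=(\lambda^t-\lambda^{-t})/(\lambda-\lambda^{-1})$ and $\lambda^t+\lambda^{-t}$ are integers, and
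$$
Y_t=\Delta_tY_1-\Delta_{t-1}Y_0=\frac{\Delta_{L-t}Y_0+\Delta_tY_L}{\Delta_L},\qquad Y_{t-j}+Y_{t+j}=(\lambda^j+\lambda^{-j})Y_t. \tag{14}
$$

Let $y_0\dots y_{\ell+1}$ be spurious and have positive $\mathbb Q_\ell$-probability. Take any sequence $X$ without integer values that produces $y_0\dots y_\ell$. Take another such sequence $X'$ that produces $y_1\dots y_{\ell+1}$. By Proposition 1, we can choose $X'$ so that $\lfloor X'_t\rfloor=\lfloor X_t\rfloor$ for $0<t<L$. Put $n_t=\lfloor X_t\rfloor$ for $0\le t<L$, and $n_L=\lfloor X'_L\rfloor$.

The strips $n_t<Y_t<n_t+1$, for $0\le t\le L$, have no common point. They do have one if either the first or the last strip is removed. By Helly's theorem, three of the defining half-planes have empty intersection. Strips with different times are not parallel, so the three times are $0$, $L$ and some $t$ in between.

By (14), $Y_t$ is a positive combination of $Y_0$ and $Y_L$. Up to the symmetry $Y\mapsto-Y$, the three half-planes are therefore
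$$
Y_0>n_0,\qquad Y_L>n_L,\qquad Y_t<n_t+1 .
$$
Let $Y^*$ be the sequence with $Y^*_0=n_0$ and $Y^*_L=n_L$. Put $\xi_t=Y^*_t-n_t-1$ for $0<t<L$. We have shown that $\max_t\xi_t\ge0$.

Let $t$ attain this maximum. Since $L$ is odd, $t\ne L/2$. Suppose that $t<L/2$. By (14),
$$
X_{2t}<(\lambda^t+\lambda^{-t})(n_t+1)-n_0 .
$$
The right side is an integer, so it is at least $n_{2t}+1$. Applying (14) to $Y^*$ gives $\xi_{2t}\ge(\lambda^t+\lambda^{-t})\xi_t$. By maximality, $\xi_t=0$. If $t>L/2$, we reach the same conclusion by using $X'$ at the times $L$, $t$ and $2t-L$.

Thus $Y^*$ is integral at the times $0$, $t$ and $L$. By (14), the set of times at which $Y^*$ is integral is closed under reflection in any of its elements. Reflecting two elements at minimal distance shows that this set is $d\mathbb Z$, where $d$ is a proper divisor of $L$. Then $Y^*_0$ and $\Delta_dY^*_1$ are integers. For each $d$, this leaves at most $N^2\Delta_d$ possible points $(Y^*_0,Y^*_1)/N$ on the torus.

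The recurrence gives $|X_L-X'_L|<4$. Hence $|X_0-Y^*_0|<1$ and $|X_L-Y^*_L|<5$, which confines $(X_0,X_1)/N$ to a parallelogram of area $20/(N^2\Delta_L)$. Since $X$ was arbitrary, these parallelograms cover almost every initial state that produces the prefix $y_0\dots y_\ell$ of such a spurious word.

The laws $\mathbb Q_\ell$ and $\mathbb P$ agree on these prefixes. So the spurious words of length $\ell+2$ have total $\mathbb Q_\ell$-probability at most
$$
20\sum_{d\le L'}\frac{\Delta_d}{\Delta_L}\le20\sum_{d\le L'}\lambda^{d-L}\le33\,\lambda^{L'-L}.
$$
Sum over the $h-\ell$ positions and use $L'\le L/3$. The last assertion follows from this bound and Theorem 1. ∎

Suppose that, in Example 1, the memory is increased until $d_h(\Sigma_\ell,\Sigma_{\ell+1})$ falls below a fixed threshold. Apply Theorem 3 with $L$ prime, so that $L'=1$. The ratio of consecutive primes tends to one, so the procedure stops with
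$$
\ell\le(1+o(1))\log h/\log\lambda .
$$
Corollary 1 requires a memory of $2\log h/\log\lambda+O(1)$. The returned model therefore emits a spurious word with probability tending to one as $h\to\infty$. On the other hand, for $N\ge6$, slightly bending one edge of the grid brings the system within Theorem 2.

Without hyperbolicity, every fixed $k$ may fail, as classical facts show for the first case study of [1].

**Example 2 (Sturmian system).** Suppose that $aw$ and $wb$ occur in a Sturmian system but $awb$ does not. Then $w$ is bispecial: it has two extensions on each side. The gaps between the lengths of bispecial words tend to infinity [14, Chapter 2]. Hence, for every $k$, there are infinitely many $\ell$ such that $d_h(\Sigma_\ell,\Sigma_{\ell+k})=0$ for all $h$. However, $\Sigma_\ell$ is irreducible and allows a periodic sequence, which the Sturmian system does not. So $d_h(\Sigma_\ell,\Sigma)\to1$ as $h\to\infty$.

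## 5 Conclusions

Under Assumptions 1–3, a memory-$\ell$ abstraction remains accurate for a time of order $e^{\ell/\tau}$, both in its set of words and in total variation. A model with a bounded amount of additional memory reveals the error up to a constant factor. Whether one additional letter suffices depends on the geometry and the arithmetic of the partition.

Our lower bound uses compactness and gives no explicit constant. Linearity is used to make the exchange of stable and unstable coordinates preserve volume, and to make the expansion rates independent of the orbit. Nonlinear hyperbolic maps, coarse partitions and finite sampling are not covered here.
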